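# IMED-RL revisited: A short proof of regret optimality in ergodic Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in a finite ergodic Markov decision process (MDP) with unknown transitions and unknown light-tailed rewards bounded from above. Pesquerel and Maillard (2022) showed that their algorithm `IMED-RL` attains the asymptotic regret lower bound, with a remainder $O((\log T)^{10/11})$. Their proof follows a chain of policy improvements and imports the finite-time analysis of the `IMED` bandit algorithm. We give a short, self-contained proof that needs neither. By the pigeonhole principle, there is a time window in which only heavily sampled actions are played. In this single window, the indexes already certify an optimal policy. The same argument reduces the remainder to $O(1)$, even for rewards unbounded from below.

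**Keywords:** Reinforcement learning, ergodic MDP, average reward, minimum empirical divergence, regret

## 1. Introduction

A learner follows one infinite trajectory of a finite MDP $\mathbf M=(\mathcal S,\mathcal A,\mathbf p,\mathbf r)$. Let $\mathcal X=\{(s,a):s\in\mathcal S,\ a\in\mathcal A_s\}$ be the set of state-action pairs, and let $\mathbf m(x)$ be the mean of the reward law $\mathbf r(x)$. At time $k$, the learner sees $s_k$ and plays a pair $(s_k,a_k)$. The $i$-th play of a pair $x$ returns a reward and a next state $(R_{x,i},S_{x,i})$ with law $\mathbf r(x)\otimes\mathbf p(x)$, independently over $x$ and $i$.

**Assumption 1 (Light-tail rewards).** Each $\mathbf r(x)$ has a finite moment generating function near $0$.

**Assumption 2 (Ergodic MDP).** Each stationary deterministic policy induces an irreducible chain on $\mathcal S$.

**Assumption 3 (Semi-bounded rewards).** The law $\mathbf r(x)$ lies in a known class $\mathcal F_x$ of laws on $(-\infty,m_{\max}(x)]$, and $\mathbf m(x)<m_{\max}(x)$. The class is nonparametric: it contains every light-tailed law carried by $\operatorname{Supp}\mathbf r(x)\cup\{m_{\max}(x)\}$.

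Examples are all laws on a half-line, all laws on a bounded interval, Bernoulli laws, and multinomials with unknown support. Pesquerel and Maillard (2022) use a nonparametric class implicitly, through the results they import from Honda and Takemura (2015). We spell the condition out because the theorem fails for arbitrary classes (Appendix C).

**Definition 1 (Regret).** The regret $\mathcal R(T)$ is the expected total reward of a gain-optimal stationary policy over $T$ steps, minus that of the learner, from the same initial state.

**Related work.** Burnetas and Katehakis (1997) proved the regret lower bound for ergodic MDPs. They also introduced planning on a *skeleton* of well-sampled actions, and its analysis by successive policy improvements. Ok et al. (2018) treat structured ergodic MDPs and Boone (2025) treats communicating ones, both with other algorithms.

The closest work is Pesquerel and Maillard (2022), whose main theorem we reprove. With $\Pi$ the number of deterministic policies, their proof cuts time into $\Pi+1$ intervals. It shows that the gain of the skeleton never decreases, and that it increases in each interval until it is optimal. Its main probabilistic estimates come from Lemmas 7 and 14, Corollary 4 and Theorem 5 of Honda and Takemura (2015). We know of no simpler earlier proof.

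Several of our tools adapt known ideas. The dual form of the divergence, and the use of a moment of order slightly above one, come from Honda and Takemura (2015). The factor $n+1$ in Lemma 8 is that of Cover's (1991) universal portfolio. Agrawal et al. (2021) and Orabona and Jun (2021) use such bounds to obtain deviation inequalities. Reading bounds on counts directly from the comparison of `IMED` indexes is the method of Saber et al. (2021).

**Outline and contribution.** Sections 2 and 3 recall the lower bound and the algorithm. Section 4 states the theorem, and Appendices A and B prove it in full. There are two simplifications.

- One pigeonhole window replaces the subdivision of time, the monotonicity of the skeleton's gain, and the bound on the time to each improvement.
- That window only needs deviation bounds at small sample sizes, where polynomial prefactors are harmless. A crude moment bound and a random walk therefore replace the finite-time analysis of `IMED`.

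The outside results we use are the solvability of the Poisson equation, Chernoff's bound, Wald's identity and Lorden's overshoot inequality.

## 2. Regret lower bound

**Characterizing optimal policies.** All bias vectors $b\in\mathbb R^{\mathcal S}$ are normalized by $\max b=0$. Write $Q_x(b)=\mathbf m(x)+\mathbf p(x)b$. In a finite ergodic MDP, the optimal Poisson equation

$$g+b(s)=\max_{a\in\mathcal A_s}Q_{s,a}(b)\qquad(s\in\mathcal S)\tag{1}$$

has a solution $(g_\star,b_\star)$ (Puterman, 1994, Chapter 8). It is unique by Lemma 6 below. Keeping only the action $\pi(s)$ in each state gives the Poisson equation of a deterministic policy $\pi$, with solution $(g_\pi,b_\pi)$.

Put $\gamma_s=g_\star+b_\star(s)$ and $\Delta_{s,a}=\gamma_s-Q_{s,a}(b_\star)\ge0$. A pair $x$ is *optimal* if $\Delta_x=0$. Let $N_x(k)$ count the plays of $x$ strictly before time $k$. By telescoping, the expected total reward of any strategy is

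$$Tg_\star-\sum_x\Delta_x\mathbb E N_x(T+1)+b_\star(s_1)-\mathbb E\,b_\star(s_{T+1}).$$

Hence

$$\mathcal R(T)\le\sum_x\Delta_x\,\mathbb E N_x(T+1)+\|b_\star\|_\infty.\tag{2}$$

**Definition 2 (Sub-optimality cost).** Set $K_x(b,\gamma)=0$ if $\gamma\le Q_x(b)$. Otherwise set

$$K_x(b,\gamma)=\inf_{\nu\in\mathcal F_x,\ q\in\mathcal P(\mathcal S)}\big\{\mathrm{KL}(\mathbf r(x)\otimes\mathbf p(x),\nu\otimes q):\ \mathbb E_\nu R+qb>\gamma\big\}.$$

The cost of $x=(s,a)$ is $\mathbf K_x=K_x(b_\star,\gamma_s)$. The set of *critical* pairs is $\mathcal C=\{x:0<\mathbf K_x<\infty\}$.

Inclusion of the feasible sets gives

$$K_x(b,\gamma)\le K_x(b',\gamma')\qquad\text{whenever}\quad\gamma+\|b-b'\|_\infty\le\gamma'.\tag{3}$$

**Lower bound.** Uniformly consistent learners satisfy $\liminf_T\mathcal R(T)/\log T\ge\sum_{x\in\mathcal C}\Delta_x/\mathbf K_x$ (Burnetas and Katehakis, 1997, in the form given by Pesquerel and Maillard, 2022). This is the benchmark, and it is not used in our proof.

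## 3. The IMED-RL algorithm

**Empirical quantities.** The first $n$ samples of $x$ give an empirical reward law with mean $\hat m_{x,n}$, and an empirical transition law $\hat p_{x,n}$. Substituting these laws for $\mathbf r(x)$ and $\mathbf p(x)$ defines $\hat Q_{x,n}$ and $\hat K_{x,n}$. Property (3) also holds for $\hat K_{x,n}$. The *skeleton* at time $k$ is

$$\mathcal A_s(k)=\Big\{a\in\mathcal A_s:\ N_{s,a}(k)\ge\log^2\max_{a'}N_{s,a'}(k)\Big\}.$$

Let $\widehat{\mathbf M}_k$ be the empirical MDP restricted to the skeleton, and let $(\hat g_k,\hat b_k)$ solve its equation (1). The empirical threshold is a maximum over all actions:

$$\hat\gamma_s(k)=\max_{a\in\mathcal A_s}\hat Q_{(s,a),N_{s,a}(k)}(\hat b_k)\ \ge\ \hat g_k+\hat b_k(s).\tag{4}$$

**Definition 3 (`IMED-RL` index).** For $x=(s,a)$ and $n=N_x(k)$, let

$$H_x(k)=n\,\hat K_{x,n}\big(\hat b_k,\hat\gamma_s(k)\big)+\log n,$$

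with $H_x(k)=-\infty$ if $n=0$.

**`IMED-RL` algorithm.** At time $k$, the learner plays an action of smallest index in state $s_k$, with any tie-breaking rule. When $\widehat{\mathbf M}_k$ is not ergodic, or is undefined for lack of samples, any action may be played. Appendix C covers the variant with smoothed transition estimates.

Note that a pair attaining the maximum in (4) has zero empirical cost, so its index is the logarithm of its count.

## 4. Regret of IMED-RL

All $O(\cdot)$ and $o(\cdot)$ terms denote deterministic bounds that depend only on $\mathbf M$ and $m_{\max}$.

**Theorem 4 (Regret upper bound for ergodic MDPs).** *Under Assumptions 1, 2 and 3, `IMED-RL` satisfies*

$$\mathcal R(T)\le\Big(\sum_{x\in\mathcal C}\frac{\Delta_x}{\mathbf K_x}\Big)\log T+O(1).$$

This contains all three assertions of the main theorem of Pesquerel and Maillard (2022). Their first bound has the smaller positive denominators $\mathbf K_x-\varepsilon\Gamma_s$. Their second has the remainder $O((\log T)^{10/11})$. Their third is the remainder $O(1)$ for bounded rewards.

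**Sketch of proof.** We measure the planning error by

$$\delta_k=|\hat g_k-g_\star|+2\|\hat b_k-b_\star\|_\infty,$$

with $\delta_k=\infty$ when $\widehat{\mathbf M}_k$ is undefined or not ergodic. The main step is the following.

**Proposition 5.** *There exist $\beta\in(0,1/10]$ and events $G_t,G'_t$ with*

$$\mathbb P(\overline{G_t})=O(t^{-1-\beta}),\qquad\mathbb P(\overline{G'_t})=O(t^{-1/3}),$$

*such that, as $t\to\infty$ and uniformly in $k\in[t,2t]$,*

$$\delta_k=o(1)\ \text{ on }G_t,\qquad\delta_k=O(t^{-\beta/5})\ \text{ on }G_t\cap G'_t.$$

Only $O(t^{1-\beta})$ steps play a pair with fewer than $t^{1-\beta}$ samples. So some window before time $t$ avoids these steps and still visits every state. At these visits all indexes are large. The empirically best actions are then heavily sampled, and the learner is in effect evaluating a fixed policy $\pi$. An action improving on $\pi$ would have a small index, so there is none. Thus $\pi$ is optimal, and its counts keep it in the skeleton until time $2t$.

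Given Proposition 5, the index of a critical pair dominates a random walk with drift $\mathbf K_x$. The pair is played only while this walk is below $\log T+O(1)$.

## 5. Conclusion

To analyze `IMED-RL`, one need not track how it reaches an optimal policy. Exploration must pause, and with high probability it can pause only at a solution of the optimal Poisson equation. Our constants are not explicit. Ergodicity is essential to the argument, since the window has to visit every state.

## Appendix A. Technical results

None of the four lemmas below involves the algorithm. Let $p_{\min}$ be the smallest positive transition probability of $\mathbf M$.

**Lemma 6 (Stability of the Poisson equation).** *Let $\mathbf M'$ have states $\mathcal S$, nonempty action sets $\mathcal A'_s\subseteq\mathcal A_s$, arbitrary mean rewards, and transitions $p'\ge\mathbf p/2$ entrywise. Then $\mathbf M'$ is ergodic. Suppose that $(g',b')$ solves its equation (1), and that $(g,b)$ solves it up to an error $\delta$ in each state. Then*

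$$|g-g'|+\|b-b'\|_\infty\le C\delta,$$

*where $C$ depends only on $\mathbf M$.*

*Proof.* Every transition that is possible in $\mathbf M$ remains possible, so $\mathbf M'$ is ergodic. Let $h=b-b'$. Let $P$ and $P'$ be the transition matrices in $\mathbf M'$ of policies greedy for $b$ and $b'$ respectively. Then

$$P'h-\delta\le g-g'+h\le Ph+\delta.$$

Evaluating at a minimum and at a maximum of $h$ gives $|g-g'|\le\delta$. So $u=\max h-h\ge0$ satisfies $Pu\le u+2\delta$. At a zero $s_0$ of $u$, it follows that $P^ju(s_0)\le2j\delta$ for all $j$.

For each state $s$, there is $j<|\mathcal S|$ with $P^j(s_0,s)\ge(p_{\min}/2)^{|\mathcal S|}$. Hence $\max u\le2|\mathcal S|(2/p_{\min})^{|\mathcal S|}\delta$. The normalization gives $\min h\le0\le\max h$, so $\|h\|_\infty\le\max u$. ∎

For the next two lemmas, fix $x$, $b$ and $\gamma$. With $(R,S)\sim\mathbf r(x)\otimes\mathbf p(x)$, put

$$U=m_{\max}(x)-R\ge0,\qquad V=-b(S)\ge0,\qquad w=m_{\max}(x)-\gamma.$$

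Then $\mathbb EU>0$ and $\mathbb EU+\mathbb EV-w=\gamma-Q_x(b)$. The constraint in Definition 2 reads $\mathbb E_\nu U+\mathbb E_qV<w$. For $\theta=(\alpha,\alpha',\lambda)\in[0,\infty)^3$, define

$$f_\theta=\log(\alpha+\lambda U)+\log(\alpha'+\lambda V)+2-\alpha-\alpha'-\lambda w.$$

We write $U_i,V_i,f_{\theta,i}$ for the values at the $i$-th sample of $x$.

**Lemma 7 (Duality).**

1. *For every $\theta$, we have $K_x(b,\gamma)\ge\mathbb Ef_\theta$ and $n\hat K_{x,n}(b,\gamma)\ge\sum_{i\le n}f_{\theta,i}$.*
2. *If $w>0$, each inequality is an equality for some $\theta$. For the first one, this $\theta$ satisfies $\mathbb Ee^{|f_\theta|}<\infty$.*

*Proof.* We treat $K_x$. The same argument applies to the empirical laws, under which the mean of $f_\theta$ is $\frac1n\sum_if_{\theta,i}$. Write $h=\alpha+\lambda U$ and $h'=\alpha'+\lambda V$.

(1) The inequality $\log y\le y-1$ gives $\mathrm{KL}(\mathbf r(x),\nu)\ge\mathbb E\log h+1-\mathbb E_\nu h$, and likewise for $q$ and $h'$. The sum of the two divergences is thus at least $\mathbb Ef_\theta$ whenever $\mathbb E_\nu U+\mathbb E_qV\le w$. When $\gamma\le Q_x(b)$, apply this with $(\nu,q)=(\mathbf r(x),\mathbf p(x))$.

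(2) The map $\theta\mapsto\mathbb Ef_\theta$ vanishes at $(1,1,0)$. It is upper semicontinuous by Fatou's lemma. Since $w>0$, it tends to $-\infty$ at infinity by Jensen's inequality. So it has a maximizer $\theta$, at which $h,h'>0$ almost surely. The three right derivatives there are nonpositive, so monotone convergence gives

$$\mathbb E[1/h]\le1,\qquad\mathbb E[1/h']\le1,\qquad\mathbb E[U/h]+\mathbb E[V/h']\le w.$$

Optimality under rescaling of $\theta$ gives $\alpha+\alpha'+\lambda w=2$. Thus $e^{f_\theta}=hh'$, and by independence both $e^{f_\theta}$ and $e^{-f_\theta}$ are integrable.

For $c\in(0,1)$, let $\nu$ be the measure $(c/h)\,\mathbf r(x)$, with the missing mass placed at $m_{\max}(x)$. It lies in $\mathcal F_x$, since $1/h$ is bounded on $\{U\ge1\}$. Let $q$ be $(c/h')\,\mathbf p(x)$, with the missing mass placed at a zero of $b$. Then $\mathbb E_\nu U+\mathbb E_qV\le cw<w$, and the divergence is at most $\mathbb Ef_\theta-2\log c$. Let $c\to1$. ∎

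At $(1,1,0)$, the right derivative of $\mathbb Ef_\theta$ in $\lambda$ is $\gamma-Q_x(b)$. So if $\gamma>Q_x(b)$, then $K_x(b,\gamma)$ is positive, and it is finite exactly when $w>0$. In particular, a sub-optimal pair $x=(s,a)$ is critical if and only if $\gamma_s<m_{\max}(x)$.

**Lemma 8 (Moment bound).** *Let $\rho,z\ge1$ satisfy $\|U\|_\rho+\|V\|_\rho<zw$, where $\|\cdot\|_\rho$ is the $L^\rho$ norm. Then*

$$\mathbb E\exp\big(\rho\,n\hat K_{x,n}(b,\gamma)\big)\le(n+1)^2z^{2\rho n}.$$

*Proof.* Write $w=u+v$ with $u,v>0$, $\|U\|_\rho\le zu$ and $\|V\|_\rho\le zv$. By Lemma 7, for some random $\theta$,

$$e^{n\hat K_{x,n}(b,\gamma)}=\prod_{i\le n}(\alpha+\lambda U_i)e^{1-\alpha-\lambda u}\ \cdot\ \prod_{i\le n}(\alpha'+\lambda V_i)e^{1-\alpha'-\lambda v}.$$

Neither product vanishes, so $\xi=\lambda u/(\alpha+\lambda u)\in[0,1]$ is well defined. Since $e^{1-y}\le1/y$, the $i$-th factor of the first product is at most $1-\xi+\xi U_i/u$. Put $Y_i=(U_i/u)^\rho$. By convexity, the $\rho$-th power of the first product is at most

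$$\prod_{i\le n}(1-\xi+\xi Y_i)=\sum_{J\subseteq[n]}\xi^{|J|}(1-\xi)^{n-|J|}\prod_{i\in J}Y_i\ \le\ \sum_{J\subseteq[n]}\binom n{|J|}^{-1}\prod_{i\in J}Y_i.\tag{5}$$

The right side depends only on the rewards, and its mean is $\sum_{j=0}^n(\mathbb EY_1)^j\le(n+1)z^{\rho n}$. The second product has the same bound in terms of the next states. The two bounds are independent. ∎

**Lemma 9 (Time spent below a level).** *Let $W_n=Z_1+\dots+Z_n$, where the $Z_i$ are i.i.d. with mean $\mu>0$ and $\mathbb Ee^{|Z_1|}<\infty$. Then $\sum_n\mathbb P(W_n\le\sqrt n)<\infty$. Moreover, there is a constant $C$ such that $\sum_n\mathbb P(W_n\le\ell)\le\ell/\mu+C$ for all $\ell\ge0$.*

*Proof.* The first claim follows from Chernoff's bound. Let $\tau=\min\{n:W_n>\ell\}$. Lorden's (1970) inequality states that $\mathbb E[W_\tau-\ell]\le\mathbb E[(Z_1^+)^2]/\mu$ for any i.i.d. walk with positive mean and any $\ell\ge0$. Wald's identity $\mu\,\mathbb E\tau=\mathbb EW_\tau$ then gives $\mathbb E\tau\le\ell/\mu+\mathbb E[Z_1^2]/\mu^2$. By the strong Markov property, the expected number of $n>\tau$ with $W_n\le\ell$ is at most $\sum_j\mathbb P(W_j<0)<\infty$. ∎

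## Appendix B. Proof of Theorem 4

Section B.1 deduces the theorem from Proposition 5. Section B.2 proves the proposition.

### B.1 Bandit term

Fix a sub-optimal pair $x=(s,a)$. By (2), it suffices to show that

$$\mathbb EN_x(T+1)\le\frac{\log T}{\mathbf K_x}+O(1),\qquad\text{where }1/\infty=0.\tag{6}$$

Suppose that $x$ is played at time $k$, with $n=N_x(k)\ge1$ and $\delta_k<\infty$. Its index is at most that of a maximizer in (4), which is at most $\log k$. By (3) and (4),

$$n\hat K_{x,n}(b_\star,\gamma_s-\delta_k)+\log n\le\log k.\tag{7}$$

Each value of $n$ corresponds to at most one play of $x$. Discard the first play, and all plays before a sufficiently large constant time. For a remaining play at time $k\le T$, let $t$ be the power of two with $t\le k<2t$. Sums over $t$ run over powers of two. The play falls in at least one of four cases.

**(a) $G_t$ fails.** The expected number of such plays is at most $\sum_tt\,\mathbb P(\overline{G_t})=O(1)$.

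**(b) $G_t$ holds and $n>\log^2k$.** Fix $\gamma$ with $Q_x(b_\star)<\gamma<\min(\gamma_s,m_{\max}(x))$. Let $\theta$ attain $K_x(b_\star,\gamma)>0$ in Lemma 7. Since $\delta_k=o(1)$, we have $\gamma\le\gamma_s-\delta_k$. So (7) gives $\sum_{i\le n}f_{\theta,i}\le\log k<\sqrt n$. By Lemma 9, the expected number of such $n$ is $O(1)$.

**(c) $G'_t$ fails and $n\le\log^2k$.** The expected number of such plays is at most $\sum_t\log^2(2t)\,\mathbb P(\overline{G'_t})=O(1)$.

**(d) $G_t\cap G'_t$ holds and $n\le\log^2k$.** Here $n\delta_k\le k^{-\beta/6}$.

Suppose first that $x$ is critical, and let $\theta=(\alpha,\alpha',\lambda)$ attain $K_x(b_\star,\gamma_s)=\mathbf K_x$. Lowering the threshold by $\delta_k$ lowers $f_\theta$ by $\lambda\delta_k$. So (7) and Lemma 7 give

$$\sum_{i\le n}f_{\theta,i}\le\log k+\lambda n\delta_k\le\log T+\lambda.$$

By Lemma 9, the expected number of such $n$ is at most $\log T/\mathbf K_x+O(1)$.

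Suppose now that $x$ is not critical. Then $\gamma_s\ge m_{\max}(x)$, so the threshold in (7) has $w\le\delta_k$. Lemma 7 with $\theta=(1,1,\lambda)$ and $\lambda=k^{\beta/6}$ gives

$$\sum_{i\le n}\log(1+\lambda U_i)\le\log k+1.$$

By concavity, $\log(1+\lambda U)\ge\min(U,1)\log\lambda$. Hence $\sum_{i\le n}\min(U_i,1)\le12/\beta$. By Lemma 9, the expected number of such $n$ is $O(1)$.

Adding the four cases proves (6), and hence Theorem 4. ∎

### B.2 Skeleton term

We now prove Proposition 5. Throughout, $t$ is larger than a suitable constant.

**Constants.** Say that $(s,a)$ *improves on* a policy $\pi$ if $Q_{s,a}(b_\pi)-g_\pi-b_\pi(s)>0$. There are finitely many pairs and policies, so we can choose in turn:

- $\varepsilon>0$ such that each of these positive differences is at least $2\varepsilon$;
- $\rho>1$ such that $\|U\|_\rho+\|V\|_\rho<\mathbb EU+\mathbb EV+\varepsilon$ for every pair $x$ and every $b=b_\pi$;
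- $\beta\in(0,1/10]$ such that $\rho(1-2\beta)\ge1+4\beta$.

**Good events.** Let $L=\lceil\log^2t\rceil$, and define

$$D_t(x,b,\gamma)=\big\{\exists\,n\in[1,t^\beta]:\ n\hat K_{x,n}(b,\gamma)\ge(1-2\beta)\log t\big\}.$$

Let $G_t$ be the event that the following three properties hold.

- **(G1)** Every state is visited in every $L$ consecutive times of $[1,t]$.
- **(G2)** For all $x$ and all $n\ge\frac14\log^2t$, we have $|\hat m_{x,n}-\mathbf m(x)|+\|\hat p_{x,n}-\mathbf p(x)\|_1\le n^{-1/5}$.
- **(G3)** For all $x$ and $\pi$, the event $D_t(x,b_\pi,Q_x(b_\pi)-\varepsilon)$ does not occur.

Let $G'_t$ be the event that $D_t(x,b_\star,\gamma_s+t^{-\beta})$ occurs for no optimal pair $x=(s,a)$.

**Their probabilities.** For (G1), fix a target state. Starting from it, list the states so that every action of each later state leads to an earlier state with positive probability. If this procedure got stuck, some policy would never leave the unlisted states, contradicting Assumption 2. So, given any past, any $|\mathcal S|$ consecutive times visit the target with probability at least $p_{\min}^{|\mathcal S|}$. Thus (G1) fails with probability at most $t|\mathcal S|(1-p_{\min}^{|\mathcal S|})^{\lfloor L/|\mathcal S|\rfloor}=O(t^{-2})$.

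For (G2), Chernoff's bound and Assumption 1 give a failure probability $O(e^{-cn^{3/5}})$ for each $n$, for some $c>0$. The sum over $n\ge\frac14\log^2t$ is $O(t^{-2})$.

For (G3), we have $w=\mathbb EU+\mathbb EV+\varepsilon$, so Lemma 8 applies with $z=1$. By Markov's inequality and a union bound over $n$, the failure probability is $O(t^{3\beta-\rho(1-2\beta)})=O(t^{-1-\beta})$.

For $G'_t$, we have $w=\mathbb EU+\mathbb EV-t^{-\beta}$. Lemma 8 applies with exponent $1$ and $z=1+O(t^{-\beta})$, and $z^{2n}=O(1)$ for $n\le t^\beta$. The failure probability is $O(t^{5\beta-1})=O(t^{-1/3})$.

The rest of the proof is deterministic and takes place on $G_t$.

**Step 1: the skeleton is well estimated.** Let $k\in[t/2,2t]$. By (G1), $\sqrt t\le\max_aN_{s,a}(k)\le2t$ in every state. So every pair with at least $t^\beta$ samples is in the skeleton. Also, every skeleton pair has at least $\frac14\log^2t$ samples, hence an estimation error $o(1)$ by (G2). Therefore Lemma 6 applies to $\widehat{\mathbf M}_k$. Using it with $(g,b)=(0,0)$ shows that $\|\hat b_k\|_\infty=O(1)$.

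**Step 2: a window without exploration.** Call a pair *heavy* once it has at least $t^{1-\beta}$ samples. Its estimation error is then at most

$$\eta=t^{-(1-\beta)/5}=o(t^{-\beta}).$$

At most $|\mathcal X|\lceil t^{1-\beta}\rceil$ steps play a pair that is not yet heavy. So $[t/2,t]$ contains a run of $\Omega(t^\beta)$ consecutive steps that play only heavy pairs. During this run, counts outside the skeleton are frozen and the entry thresholds do not decrease. The skeleton can thus only shrink, and it changes at most $|\mathcal X|$ times. Hence the run contains a window $I$ of $L$ consecutive steps on which the skeleton is constant.

By (G1), each state $s$ is visited at some time $k_s\in I$. The pair played at that time is heavy and has the smallest index, so

$$H_{s,a}(k_s)\ge(1-\beta)\log t\qquad\text{for all }a\in\mathcal A_s.\tag{8}$$

**Step 3: the window evaluates a policy.** Let $\pi(s)$ attain the maximum in (4) at time $k_s$. Its index is the logarithm of its count, so $(s,\pi(s))$ is heavy by (8). It therefore lies in the skeleton, and

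$$\hat g_{k_s}+\hat b_{k_s}(s)=\hat\gamma_s(k_s)=Q_{s,\pi(s)}(\hat b_{k_s})+O(\eta).\tag{9}$$

Let $j$ be the first time of $I$. For $k\in I$, the MDPs $\widehat{\mathbf M}_k$ and $\widehat{\mathbf M}_j$ have the same actions. They differ only at pairs that were already heavy at time $j$, and there by at most $2\eta$. By Lemma 6, $(\hat g_k,\hat b_k)=(\hat g_j,\hat b_j)+O(\eta)$.

So (9) says that $(\hat g_j,\hat b_j)$ solves the true Poisson equation of $\pi$ up to $O(\eta)$. Lemma 6, applied to $\mathbf M$ restricted to $\pi$, now gives for every $s$

$$\hat b_{k_s}=b_\pi+O(\eta),\qquad\hat\gamma_s(k_s)=g_\pi+b_\pi(s)+O(\eta).\tag{10}$$

**Step 4: this policy is optimal.** For any pair $x=(s,a)$, combining (8), (10) and (3) shows that

$$N_x(k_s)\le t^\beta\ \Longrightarrow\ D_t(x,b_\pi,\gamma)\text{ occurs for all }\gamma\ge g_\pi+b_\pi(s)+t^{-\beta}.\tag{11}$$

Suppose that $x$ improves on $\pi$. Then $\gamma=Q_x(b_\pi)-\varepsilon$ is allowed in (11), so (G3) forces $n=N_x(k_s)>t^\beta$. But then (G2) and (10) give

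$$Q_x(b_\pi)=\hat Q_{x,n}(\hat b_{k_s})+o(1)\le\hat\gamma_s(k_s)+o(1)=g_\pi+b_\pi(s)+o(1),$$

which contradicts the margin $2\varepsilon$.

So no pair improves on $\pi$, which means that $(g_\pi,b_\pi)$ solves (1). Hence $(g_\pi,b_\pi)=(g_\star,b_\star)$, and every pair $(s,\pi(s))$ is optimal.

**Step 5: accuracy on $[t,2t]$.** Let $k\in[t,2t]$. The optimal pairs $(s,\pi(s))$ are heavy, so they are still in the skeleton. By Step 1,

$$\max_{a\in\mathcal A_s(k)}\hat Q_{(s,a),N_{s,a}(k)}(b_\star)=\gamma_s+o(1)\qquad\text{for all }s.\tag{12}$$

Lemma 6, applied to $\widehat{\mathbf M}_k$, gives $\delta_k=o(1)$.

If $G'_t$ also holds, (11) shows that every optimal pair has more than $t^\beta$ samples. Its term in (12) is then $\gamma_s+O(t^{-\beta/5})$. The term of a sub-optimal skeleton pair is $\gamma_s-\Delta_{s,a}+o(1)<\gamma_s$. So the error in (12) is $O(t^{-\beta/5})$, and Lemma 6 gives $\delta_k=O(t^{-\beta/5})$. ∎

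## Appendix C. Assumptions

This appendix is not needed for Theorem 4.

**Reward class.** Some condition on $\mathcal F_x$ is necessary. Take one state and two actions whose rewards are beta distributed with different means, and let $\mathcal F_x$ be the class of beta laws. Every empirical law is at infinite divergence from this class. So after one play of each action, `IMED-RL` always plays the empirical leader. With positive probability, the first reward of the better action lies below all running means of the worse one. The regret is therefore linear.

**Smoothed transitions.** Pesquerel and Maillard (2022) define the transition estimate by a recursion that yields the empirical frequencies, but they also describe it as additive smoothing. Theorem 4 holds as well for $\tilde p_{x,n}=(n\hat p_{x,n}+\mathrm{unif})/(n+1)$. Three places in the proof need checking.

1. The estimate moves by $O(1/n)$, which does not affect the probability bound for (G2).

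2. In Lemma 8, the second product gains one factor, at most $1+\|b\|_\infty/v$, and is raised to the power $n/(n+1)$. The right side of (5) is at least $1$, so the moment bound grows by a factor of at most $(1+\|b\|_\infty/v)^\rho$. For (G3), this factor is a constant. For $G'_t$, take $u=\mathbb EU-2t^{-\beta}$ and $v=\mathbb EV+t^{-\beta}$. The failure probability becomes $O(t^{6\beta-1})$, which is still $O(t^{-1/3})$.

3. In case (b) and in the critical part of case (d), use $\alpha'+1/n$ in place of $\alpha'$. The function $\log(\alpha'+1/n+\lambda V)$ lies between $-\log n$ and a constant on all of $\mathcal S$. So the lower bound of Lemma 7 loses at most $\log n+O(1)$. The term $\log n$ in (7) absorbs this loss up to a constant shift of the level, which changes the expected counts by $O(1)$. The non-critical part of (d) discards the nonnegative transition term and is unchanged.
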